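# Correlated Noise in Private Federated Learning with Stateless Aggregation and Returning Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning, a federator trains a model on noisy sums of the clients' gradients. Correlating the noise over $T$ rounds reduces the error of the accumulated gradient from order $\sqrt T$ to order $\log T$. Ordinary secure aggregation keeps no state between rounds, so existing solutions either trust the federator or pass secrets from one cohort of clients to the next. We determine when ordinary secure aggregation is enough. If the average number of returning clients per round stays below one by a constant, every scheme has error $\Omega(\sqrt T)$. With $1+o(1)$ returns per round, the error of the best centralized Gaussian mechanism is attainable, leading constant included. The reason is that, for every $T$, the optimal noise is a sum of independent keys, each added in one round and removed in at most one other. We then construct a non-interactive scheme in which polylogarithmically many clients per round stay for one more round. It tolerates a fraction $\alpha$ of dropouts and a fraction $\beta$ of colluders whenever $2\alpha+\beta<1$. Each client uploads a constant number of gradient-sized vectors, and the variance is arbitrarily close to $1/(1-\beta)$ times the centralized optimum.

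## I. Introduction

Federated learning proceeds in rounds. In each round, a cohort of clients computes gradients on private data, and a federator uses their sum to update a model. Secure aggregation [2] shows the federator nothing but this sum. If each client also adds a little noise, the training is differentially private without a trusted party [3].

This noise is independent across rounds and accumulates in the model. DP-FTRL and its matrix-factorization variants [4], [5] instead use noise that largely cancels over time. Someone has to remember that noise, and this is usually a trusted federator. Ball et al. [6] observe that it is unclear how to realize such mechanisms by secure aggregation, and introduce a stateful primitive in its place. We ask whether the ordinary primitive, used as a black box, can deliver optimal correlated noise.

Our starting point is the full-collusion scheme of Egger, Hofmeister, Wachter-Zeh and Bitar [1]. There, a client's padded gradient is summed within one group of clients, and its key within another. The two groupings are made to cross, so that no partial sum can be unpadded. In effect, each client links two sums, and privacy is a connectivity property of the links.

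We let the two sums lie in *different rounds* and make the key Gaussian. A client adds a key in round $s$ and returns in round $u$ to subtract it. The key protects both rounds, but disturbs the model only in between. We show that this operation suffices to produce optimal noise.

*Related work:* The closest works are [6] and the distributed matrix mechanism of [7].

- In [6], the federator stores an encrypted state while the cohorts hand over the decryption key. Privacy is computational and rests on ring learning with errors.
- In [7], each committee reshares the noise state to the next one. This requires an honest majority and private channels between committees. Each client's traffic is proportional to the state, which has order $d\log T$ for tree noise and $dT$ for the dense optimal mechanism in dimension $d$.

Low-memory centralized mechanisms approach the best Toeplitz factorization with a state of order $d\log^2T$ [9], or restrict the correlations to a band [10], [11]. The concurrent shuffle model [8] obtains polylogarithmic error from shufflers that hold messages over many time steps. Pairwise-cancelling Gaussian noise between *users* of a network, analyzed through graph Laplacians, appears in [12], [13].

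*Contributions:*

1. We prove that an exactly optimal noise covariance for prefix sums is a graph Laplacian on the rounds.
2. We show that, without collusion, one return per round is a sharp threshold between error $\Omega(\sqrt T)$ and the centralized optimum.
3. We give a scheme that tolerates dropouts and a colluding majority, and in which clients only return in the very next round. Unlike [6], it is information-theoretically private given the summation primitive. Unlike [7], it needs no channels between cohorts, and the number of symbols a client uploads does not grow with $T$.

Optimality always refers to Gaussian matrix mechanisms. Our adversary is static and honest-but-curious, whereas [7] also treats active corruptions. Our schemes also require some clients to attend two rounds, which Theorem 1 shows to be unavoidable in our model.

*Outline:* Section II fixes notation, and Section III gives the model and two lower bounds. Section IV decomposes the optimal noise into keys. Sections V and VI present the schemes, and Section VII concludes.

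## II. Preliminaries

*Notation:* Let $T\ge2$ and $[T]=\{1,\dots,T\}$. We write $\mathbf e_t$ for a unit vector, $\mathbf 1$ for the all-one vector, $\preceq$ for the semidefinite order and $\|\cdot\|$ for the spectral norm. The $T\times T$ lower-triangular all-one matrix is $\mathbf A$.

*Correlated Noise Mechanisms:* Client $i$ holds a gradient $\mathbf g_i\in\mathbb R^d$ of Euclidean norm at most one, and $\mathbf x_t$ is the sum of the gradients of round $t$. For $\Sigma\succ0$, the centralized mechanism $\mathcal M_\Sigma$ draws $\mathbf Z\in\mathbb R^{T\times d}$ with independent $\mathcal N(0,\Sigma)$ columns and releases $\mathbf x_t+\mathbf Z_t$ in round $t$. Put
$$\operatorname{sens}(\Sigma)=\max_t(\Sigma^{-1})_{tt},\qquad \operatorname{err}(\Sigma)=\max_t(\mathbf A\Sigma\mathbf A^\top)_{tt}.$$
Then $\operatorname{err}(\Sigma)$ is the largest per-coordinate variance of an estimated prefix sum $\mathbf x_1+\dots+\mathbf x_t$.

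Two inputs are neighbors if one arises from the other by zeroing a gradient. Even for adaptively chosen gradients, $\mathcal M_\Sigma$ has the privacy of a Gaussian mechanism whose ratio of sensitivity to standard deviation is $\mu=\sqrt{\operatorname{sens}(\Sigma)}$ [5, Thm. 2.1]. The best variance at level $\mu$ is therefore $\gamma_T^2/\mu^2$, where
$$\gamma_T^2=\inf_{\Sigma\succ0}\operatorname{sens}(\Sigma)\operatorname{err}(\Sigma).$$
The number $\gamma_T\ge1$ is the $\gamma_2$ factorization norm of $\mathbf A$. It equals $\frac1\pi\ln T+O(1)$, see, e.g., [14].

**Definition 1 (Laplacian Covariance).** A matrix $\Sigma\succ0$ is *Laplacian* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Equivalently,
$$\Sigma=\operatorname{diag}(w_1,\dots,w_T)+\sum_{s<u}w_{su}\mathbf b_{su}\mathbf b_{su}^\top,\qquad \mathbf b_{su}=\mathbf e_s-\mathbf e_u,$$
with nonnegative weights. A pair $(s,u)$ is a *link*, and it is *open* at $t$ if $s\le t<u$. Let $\operatorname{cut}(\Sigma)$ be the maximum over $t$ of the total weight of the links open at $t$. The *load* of $\Sigma$ is $L=\max\{1,\operatorname{sens}(\Sigma)\operatorname{cut}(\Sigma)\}$.

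The load does not change when $\Sigma$ is scaled. The entry $(\mathbf A\Sigma\mathbf A^\top)_{tt}$ equals $w_1+\dots+w_t$ plus the weight open at $t$. This and the triangle inequality give
$$\operatorname{cut}(\Sigma)\le\operatorname{err}(\Sigma),\qquad \mathbf b_{su}^\top\Sigma^{-1}\mathbf b_{su}\le4\operatorname{sens}(\Sigma).\tag{1}$$

**Proposition 1 (Matrix Chernoff Bound [15, Thm. 1.1]).** *Let $\mathbf X$ be a sum of independent positive semidefinite $T\times T$ matrices of norm at most $\rho$, with $\mathbb E\mathbf X=\mathbf I$. For $0<\eta<1$,*
$$\Pr[\lambda_{\min}(\mathbf X)\le1-\eta]\le Te^{-\eta^2/(2\rho)},\qquad \Pr[\lambda_{\max}(\mathbf X)\ge1+\eta]\le Te^{-\eta^2/(3\rho)}.$$

A deterministic summand may have any norm, since it can be split into small pieces.

## III. System Architecture with Stateless Aggregation

In every round, a fresh cohort of $n$ clients arrives with gradients. Earlier clients may be present as well, and each such visit is called a *return*. The federator may run summations, over $\mathbb R$ or a finite field, on subsets of the present clients. A summation reveals its participants and the sum of their inputs, and remembers nothing. Clients have private coins, but no shared secrets and no channels to each other.

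*Adversary Model:* The federator is computationally unbounded and colludes with at most $\beta n$ clients of each cohort, where $\beta<1$ and $\beta n$ is an integer. All parties follow the scheme. In Section VI, at most $\alpha n$ clients of each cohort are *dropouts*, who complete their first round but never return. Colluders and dropouts are chosen independently of the scheme's coins.

*Privacy Measure:* A scheme *$\delta$-emulates* $\Sigma$ if the coalition's view can be simulated round by round, to total variation distance $\delta$, from its own gradients and the outputs of $\mathcal M_\Sigma$ on the sums of the honest gradients. This must hold for every rule that chooses gradients from the past view. An $(\varepsilon,\delta_0)$ guarantee of $\mathcal M_\Sigma$ for adaptive inputs then gives an $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$ guarantee for the scheme. This also covers a user who acts as a client in several cohorts, with fresh coins each time.

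*Accuracy and Communication Cost:* Our schemes output $\mathbf y_t=\mathbf x_t+\mathbf N_t$, where $\mathbf N$ has mean zero and does not depend on the data. The *noise covariance* is the covariance of a column of $\mathbf N$. A client's cost is the total length of its inputs to summations.

**Theorem 1 (Lower Bound on the Error).** *Consider any scheme with a fixed schedule containing $R$ returns, in which the federator's view is $(\varepsilon,\delta)$-differentially private. On some input, its estimate of the first coordinate of $\sum_t\mathbf x_t$ has mean squared error at least*
$$\frac{(1-\delta)(T-R)}{2(1+e^\varepsilon)}.$$

*Proof.* We adapt the conditional-independence argument for distributed sums, cf. [17], [8]. Join two rounds if they are successive visits of one client. The resulting graph has at least $T-R$ components. In component $j$, give one client a gradient whose first coordinate is a uniform bit $X_j$. The bits are independent, and all other entries and gradients are zero.

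The clients of a component act as one party that has its own coins and talks only to the federator. Hence the likelihood of the view $\mathcal O$ factorizes over the components, and the $X_j$ are independent given $\mathcal O$. The mean squared error, averaged over the bits, is thus at least $\sum_j\mathbb E\operatorname{Var}(X_j\mid\mathcal O)$.

Let $P_0,P_1$ be the laws of $\mathcal O$ given $X_j=0,1$, with densities $p_0,p_1$, and let $\mathcal S=\{p_0>p_1\}$. Then
$$\mathbb E\operatorname{Var}(X_j\mid\mathcal O)=\frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\int\min\{p_0,p_1\}=\frac{P_0(\mathcal S^c)+P_1(\mathcal S)}4 .$$
Privacy gives $1-P_0(\mathcal S^c)\le e^\varepsilon P_1(\mathcal S)+\delta$ and $1-P_1(\mathcal S)\le e^\varepsilon P_0(\mathcal S^c)+\delta$. Adding these shows that the last numerator is at least $2(1-\delta)/(1+e^\varepsilon)$. ∎

For Gaussian noise supplied by the clients, collusion has a price however often they return.

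**Proposition 2 (Price of Collusion).** *Let the clients contribute independent Gaussian noise with covariances $\Sigma_i\succeq0$ over the rounds. Suppose that, for every coalition, the honest covariances sum to a matrix $\Sigma_{\mathcal H}\succ0$ with $\operatorname{sens}(\Sigma_{\mathcal H})\le\mu^2$. Then $\Sigma=\sum_i\Sigma_i$ satisfies*
$$\operatorname{err}(\Sigma)\ge\frac{\gamma_T^2}{(1-\beta)\mu^2}.$$

*Proof.* Choose $\beta n$ colluders uniformly in each cohort, so that $\mathbb E\Sigma_{\mathcal H}=(1-\beta)\Sigma$. Since $\operatorname{sens}$ is convex, $\operatorname{sens}((1-\beta)\Sigma)\le\mu^2$. Thus $\operatorname{sens}(\Sigma)\le(1-\beta)\mu^2$, and the claim follows from the definition of $\gamma_T$. ∎

## IV. Decomposing the Optimal Noise into Keys

A key of variance $w$ that is added in round $s$ and subtracted in round $u$ has covariance $w\mathbf b_{su}\mathbf b_{su}^\top$. Such keys, together with noise that is never removed, generate exactly the Laplacian covariances. This restriction costs nothing.

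**Theorem 2 (Optimality of Laplacian Noise).** *For every $T$, some Laplacian $\Sigma$ satisfies $\operatorname{sens}(\Sigma)\operatorname{err}(\Sigma)=\gamma_T^2$. Its load is at most $\gamma_T^2$.*

The proof combines the square-root form of the Lagrangian minimizer, which appears in [5], with the classical fact that square roots preserve M-matrices [18].

*Proof.* By scaling, $2\gamma_T=\inf_{\Sigma\succ0}[\operatorname{sens}(\Sigma)+\operatorname{err}(\Sigma)]$. For nonnegative diagonal matrices $\mathbf V,\mathbf W$ of trace one, define
$$F(\Sigma;\mathbf V,\mathbf W)=\operatorname{tr}(\mathbf V\Sigma^{-1})+\operatorname{tr}(\mathbf W\mathbf A\Sigma\mathbf A^\top).$$
Its maximum over $\mathbf V,\mathbf W$ is $\operatorname{sens}(\Sigma)+\operatorname{err}(\Sigma)$.

*Positive weights.* Suppose that $\mathbf V,\mathbf W\succ0$, and put $\mathbf P=(\mathbf A^\top\mathbf W\mathbf A)^{-1}$. With $f_{T+1}=0$, we have
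$$\mathbf f^\top\mathbf P\mathbf f=\sum_t(f_t-f_{t+1})^2/W_{tt},$$
so $\mathbf P$ is Laplacian. Substituting $\Sigma=\mathbf V^{1/2}\mathbf X\mathbf V^{1/2}$ and $\mathbf Q=\mathbf V^{-1/2}\mathbf P\mathbf V^{-1/2}$ gives
$$F=\operatorname{tr}\mathbf X^{-1}+\operatorname{tr}(\mathbf Q^{-1}\mathbf X)=2\operatorname{tr}\mathbf Q^{-1/2}+\|\mathbf X^{-1/2}-\mathbf Q^{-1/2}\mathbf X^{1/2}\|_F^2 .$$
The minimum is attained at $\mathbf X=\mathbf Q^{1/2}$. Since $\sqrt x=\frac2\pi\int_0^\infty\frac{x}{x+y^2}\,dy$, the minimizer is
$$\Sigma^*=\frac2\pi\int_0^\infty\big(\mathbf V-y^2\mathbf V\mathbf G_y\mathbf V\big)\,dy,\qquad \mathbf G_y=(\mathbf P+y^2\mathbf V)^{-1}.$$

For $y>0$, the matrix $\mathbf P+y^2\mathbf V$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its Neumann series shows that $\mathbf G_y$ is entrywise nonnegative. So the off-diagonal entries of the integrand are nonpositive. Its row sums are
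$$(\mathbf V-y^2\mathbf V\mathbf G_y\mathbf V)\mathbf 1=\mathbf V\mathbf G_y\mathbf P\mathbf 1\ge0 .$$
Thus $\Sigma^*$ lies in the convex set $\mathcal L$ of Laplacian covariances, and $\inf_{\mathcal L}F(\cdot\,;\mathbf V,\mathbf W)\le2\gamma_T$.

*General weights.* Put $\mathbf V_\theta=(1-\theta)\mathbf V+\theta\mathbf I/T$, and define $\mathbf W_\theta$ likewise. Then $F(\Sigma;\mathbf V,\mathbf W)\le F(\Sigma;\mathbf V_\theta,\mathbf W_\theta)/(1-\theta)$. Letting $\theta\to0$ extends the bound $2\gamma_T$ to all weights.

*Minimax.* The function $F$ is continuous, convex in $\Sigma$ and linear in the weights, which range over a compact convex set. Sion's minimax theorem gives $\inf_{\mathcal L}(\operatorname{sens}+\operatorname{err})\le2\gamma_T$. On a sublevel set, both $\Sigma$ and $\Sigma^{-1}$ are bounded, so the infimum is attained in $\mathcal L$. The minimizer has $\operatorname{sens}\cdot\operatorname{err}\le\gamma_T^2$ by the AM–GM inequality. The bound on its load follows from (1). ∎

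**Example 1.** For $T=2$, take $w_1=w_2=w_{12}=1$. Round 1 receives two independent noise vectors. Round 2 removes one of them and adds a new one. Then $\operatorname{sens}\cdot\operatorname{err}=\frac23\cdot2=\frac43$, whereas independent noise of equal variance gives $2$.

A similar decomposition exists for multi-epoch training. Let $f_j=4^{-j}\binom{2j}{j}$. For a bandwidth $p$, put $\phi_j=f_{j-1}-f_j$ for $1\le j<p$ and $\phi_j=0$ for $j\ge p$. The banded inverse square root mechanism has covariance $\mathbf M\mathbf M^\top$, where $\mathbf M$ is lower-triangular Toeplitz with first column $(1,-\phi_1,-\phi_2,\dots)$.

Suppose that a user's participations are at least $b$ rounds apart, and let $k=\lceil T/b\rceil$. For a suitable $p$, this mechanism attains the optimal order $\sqrt k\log T+k$ of the root mean squared factorization error [10, Thm. 3, Cor. 1].

**Proposition 3 (Multi-Epoch Noise).** *For every $p$, the matrix $\mathbf M\mathbf M^\top$ is Laplacian and has load at most $(1+\ln T)^2$.*

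Finally, sampling in the manner of spectral sparsification [16] leaves few links open at any time.

**Lemma 1 (Few Open Links).** *Let $\Sigma$ be Laplacian with load $L$, and let $0<\eta\le\frac12$. Put*
$$\omega=\frac{\eta^2}{12\operatorname{sens}(\Sigma)\ln(8T)},\qquad B=\Big\lceil\frac{24L\ln(8T)}{\eta^2}\Big\rceil .$$
*There is a multiset $\mathcal E$ of links, at most $B$ of them open at any round, such that $\Sigma'=\operatorname{diag}(w_1,\dots,w_T)+\omega\sum_{\ell\in\mathcal E}\mathbf b_\ell\mathbf b_\ell^\top$ satisfies $(1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$.*

These two statements are proved in Appendices A and B.

## V. Correlated Noise with Scheduled Returns

In this section nobody drops out, and each round uses one summation over $\mathbb R^d$. Fix a Laplacian $\Sigma$ with load $L$ and a number $0<\eta<1$. Put $c=\frac1{(1-\eta)(1-\beta)}$ and $w_s^+=\sum_{u>s}w_{su}$.

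*a) Key generation and padding:* Client $i$ of cohort $s$ independently draws local noise $\boldsymbol\xi_i\sim\mathcal N(0,\frac{cw_s}n\mathbf I)$ and a key $\mathbf k_i\sim\mathcal N(0,\frac{cw_s^+}n\mathbf I)$. It inputs $\mathbf g_i+\boldsymbol\xi_i+\mathbf k_i$ to the summation of round $s$.

*b) Key removal:* If $w_s^+>0$, the client independently picks a round $u>s$ with probability $w_{su}/w_s^+$. It returns in round $u$ and inputs $-\mathbf k_i$.

The output $\mathbf y_t$ is the sum obtained in round $t$.

### A. Privacy Analysis

**Theorem 3 (Privacy with Scheduled Returns).** *The scheme $\delta$-emulates $\Sigma$ if*
$$n\ge\frac{8L\ln(T/\delta)}{(1-\beta)\eta^2}.$$

The proof is in Appendix C.

### B. Analysis of Error and Returns

Each client returns at most once and uploads at most $2d$ numbers. Averaged over the return rounds, the noise covariance is exactly $c\Sigma$. For the matrix of Theorem 2, the variance is therefore within a factor $1/(1-\eta)$ of the bound in Proposition 2, for any $\beta<1$.

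Without collusion, far fewer returns are needed.

**Theorem 4 (One Return per Round).** *Let $\beta=0$ and $\mu>0$. Some scheme with a fixed schedule of $T+O(T/\log T)$ returns reproduces exactly a mechanism $\mathcal M_\Sigma$ with*
$$\operatorname{sens}(\Sigma)=\mu^2,\qquad \operatorname{err}(\Sigma)\le\big(\gamma_T+O(\log\log T)\big)^2/\mu^2 .$$

By Theorem 1, a schedule with $(1-\theta)T$ returns forces mean squared error $\Omega(\theta T)$ at fixed privacy. The threshold is thus sharp.

*Proof.* We nest a binary tree inside the optimal mechanism, in the spirit of the recursion in [9]. Assume that $T$ is large, and choose $j$ with $\ln^6T\le2^j<2\ln^6T$. Cut $[T]$ into $T'=\lceil T/2^j\rceil$ blocks of length $2^j$, the last possibly shorter. Call the first round of a block its *hub*.

Apply Theorem 2 for horizon $T'$, followed by Lemma 1 with $\eta=1/\ln T$. Place the resulting $\Sigma'$ on the hubs, scaled so that $\operatorname{sens}(\Sigma')=\operatorname{err}(\Sigma')=\gamma'$. Then
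$$\gamma'\le\sqrt{\tfrac{1+\eta}{1-\eta}}\,\gamma_{T'}\le\gamma_T+O(1).$$
Here $B=O(\log^5T)$, so there are at most $T'B=O(T/\log T)$ links between hubs.

Number the rounds of each block from zero. Link each nonzero offset, with weight one, to the offset obtained by clearing its lowest set bit. This adds fewer than $T$ links. Let $\Sigma$ be the total covariance.

At most one tree link of each length $1,2,\dots,2^{j-1}$ is open at a time, so $\operatorname{err}(\Sigma)\le\gamma'+j$. Every round is at most $j$ tree links away from its hub. Writing $f_t$ as the hub's value plus the increments along these links, Cauchy–Schwarz gives $f_t^2\le(\gamma'+j)\,\mathbf f^\top\Sigma\mathbf f$ for every $\mathbf f\in\mathbb R^T$. Hence $\Sigma\succ0$ and $\operatorname{sens}(\Sigma)\le\gamma'+j$.

Rescale to $\operatorname{sens}(\Sigma)=\mu^2$. Give each link to a client of its first round, who adds a key of the link's variance and returns to remove it. One client per round adds the diagonal noise. ∎

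## VI. Correlated Noise with Consecutive Returns and Dropouts

The previous schemes may ask a client to return much later, and a client who fails to do so leaves its key in the model. To remove both weaknesses, we apply the idea of [1] a second time. The federator stores each Gaussian key under a one-time pad held by a small group of clients. In every round, one summation exchanges the old group's pad for that of a new group.

*Parameters:* Let $\lambda=1-2\alpha-\beta>0$, $0<\eta\le\frac12$ and $0<\delta<1$. Fix a Laplacian $\Sigma$, and take $\mathcal E,\omega,B,\Sigma'$ from Lemma 1. With $\tau=\eta\lambda/3$, set
$$m=\Big\lceil\frac{\ln(6TB/\delta)}{2\tau^2}\Big\rceil,\qquad z=\lfloor(\beta+\tau)m\rfloor,\qquad a=\lfloor(\alpha+\tau)m\rfloor,\qquad h=m-z-2a .$$
Then $h\ge(\lambda-3\tau)m\ge\lambda m/2$. We require $n\ge Bm$. We also take $h\mid d$, at the price of fewer than $m$ extra coordinates.

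*Quantization:* Put
$$J=\Big\lceil\frac{6Tnd}\delta\Big\rceil,\qquad \Delta=\frac1J\min\Big\{1,\sqrt{\frac{\eta}{2nT\operatorname{sens}(\Sigma)}}\Big\},\qquad \kappa=\sqrt{2\ln\frac{12Tnd}\delta}.$$
Gradients are taken to lie in $\Delta\mathbb Z^d$. A *quantized Gaussian* is a centered Gaussian whose coordinates are clipped at $\kappa$ standard deviations and then rounded toward zero to $\Delta\mathbb Z$. Let $Y=2n+3n\kappa\sqrt{2\|\Sigma\|}$, and let $q$ be the least prime above $2Y/\Delta$. Grid vectors are divided by $\Delta$ and summed in $\mathbb F_q$.

*a) Grouping:* For each link $\ell$ open at $t$, the federator picks a group $\mathcal G_{\ell,t}$ of $m$ clients from cohort $t$. The groups are disjoint and uniformly random. Only their members are asked to return, in round $t+1$.

*b) Noise generation:* Each client $i$ of cohort $t$ draws a quantized Gaussian $\boldsymbol\xi_i$ with variance parameter $\frac{w_t}{(1-\eta)(1-\beta)n}$. It also draws a uniform dither $\mathbf o_i\in\Delta\{-J,\dots,J\}^d$. If its group serves a link that starts at $t$, it draws a quantized Gaussian $\mathbf k_i$ with variance parameter $\frac\omega{(1-\eta)(m-z)}$. Otherwise $\mathbf k_i=0$. The key $\mathbf k_\ell$ of a link is the sum of the $\mathbf k_i$ in its first group.

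*c) Pad generation:* We use Vandermonde encoding, as in ramp secret sharing and randomness extraction [19], [20]. Let $\zeta_i\in[m]$ be the position of client $i$ in its group. The client draws a uniform seed $\mathbf r_i\in\mathbb F_q^{d/h}$ and forms a check vector and a pad,
$$\mathbf c_i=(\mathbf r_i,\zeta_i\mathbf r_i,\dots,\zeta_i^{a-1}\mathbf r_i),\qquad \mathbf p_i=(\zeta_i^a\mathbf r_i,\dots,\zeta_i^{a+h-1}\mathbf r_i).$$
Let $\mathbf c_{\ell,t}$ and $\mathbf p_{\ell,t}$ be their sums over $\mathcal G_{\ell,t}$. The *stored key* is $\mathbf v_{\ell,t}=\mathbf k_\ell+\mathbf p_{\ell,t}$.

*d) Aggregation:* In round $t$, the following summations run in parallel.

1. **Main sum.** Each client of cohort $t$ inputs $\mathbf g_i+\boldsymbol\xi_i+\mathbf o_i+\mathbf k_i$. For each link $\ell$ ending at $t$, the returning members of $\mathcal G_{\ell,t-1}$ input $\mathbf p_i$.
2. **One sum for each link $\ell$ open at $t$.** The members of $\mathcal G_{\ell,t}$ input $\mathbf k_i+\mathbf p_i$. If $\ell$ started earlier, the returning members of $\mathcal G_{\ell,t-1}$ input $-\mathbf p_i$.
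3. **One sum for each new or returning group.** Its present members input $\mathbf c_i$.

*e) Decoding by the federator:* Let $\mathcal D_\ell$ be the set of dropouts in $\mathcal G_{\ell,t-1}$. The difference between this group's two check sums is $\sum_{i\in\mathcal D_\ell}\mathbf c_i$. If $|\mathcal D_\ell|\le a$, this is a Vandermonde system of full column rank in the missing seeds. The federator solves it and computes $\bar{\mathbf p}_\ell=\sum_{i\in\mathcal D_\ell}\mathbf p_i$.

The sum for a link $\ell$ equals
$$\mathbf v_{\ell,t}\ \text{ if $\ell$ starts at $t$},\qquad \mathbf v_{\ell,t}-\mathbf v_{\ell,t-1}+\bar{\mathbf p}_\ell\ \text{ otherwise}.\tag{2}$$
So the federator can maintain all stored keys. The main sum equals
$$\mathbf y_t+\sum_{\ell\text{ ends at }t}(\mathbf v_{\ell,t-1}-\bar{\mathbf p}_\ell),\tag{3}$$
from which it recovers the output
$$\mathbf y_t=\mathbf x_t+\sum_{i\in\text{cohort }t}(\boldsymbol\xi_i+\mathbf o_i)+\sum_{\ell\text{ starts at }t}\mathbf k_\ell-\sum_{\ell\text{ ends at }t}\mathbf k_\ell .\tag{4}$$

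Call the grouping *good* if no group has more than $z$ colluders or more than $a$ dropouts. By Hoeffding's inequality for sampling without replacement, it fails to be good with probability at most $2TBe^{-2\tau^2m}\le\delta/3$.

### A. Privacy Analysis

**Theorem 5 (Privacy with Dropouts and Collusion).** *The scheme $\delta$-emulates $\Sigma$.*

The proof is in Appendix D.

### B. Analysis of Error and Communication Cost

**Theorem 6 (Error and Communication Cost).** *For every good grouping, the federator obtains all outputs (4), and the noise covariance is at most $\frac{1+6\eta}{1-\beta}\Sigma$. Each group member uploads at most $(3+2/\lambda)d$ symbols in total, and every other client uploads $d$ symbols. Moreover,*
$$\log q=O\Big(\log\frac{Tnd\,(1+\operatorname{sens}(\Sigma))(1+\|\Sigma\|)}{\eta\delta}\Big).$$

*Proof.* At most $B$ links start at $t$, and at most $B$ end there. Thus (4) contains at most $n+2Bm\le3n$ quantized Gaussians. Each has variance parameter at most $2\|\Sigma\|$, because $w_t\le\|\Sigma\|$ and $\omega\le1/\operatorname{sens}(\Sigma)\le\|\Sigma\|$. Hence $\|\mathbf y_t\|_\infty\le Y$, and $\mathbf y_t$ is determined by its residue modulo $q$. Bertrand's postulate gives the bound on $q$.

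Quantization is an odd map that does not increase absolute values. It therefore preserves zero means and does not increase variances. Also, $(m-z)/m\ge1-\beta-\tau\ge(1-\beta)(1-\eta/3)$. By independence, the covariance of the Gaussian terms is at most
$$\frac{\Sigma'}{(1-\eta)(1-\eta/3)(1-\beta)}\preceq\frac{1+\eta}{(1-\eta)(1-\eta/3)}\cdot\frac\Sigma{1-\beta}\preceq\frac{1+5.2\eta}{1-\beta}\Sigma .$$
The last step uses convexity in $\eta$ on $[0,\frac12]$. The dithers add at most $n\Delta^2J^2\mathbf I\preceq\frac\eta2\Sigma$, since $\lambda_{\min}(\Sigma)\ge1/(T\operatorname{sens}(\Sigma))$.

A group member sends three vectors of length $d$ and two of length $ad/h$. Finally, $2a/h\le m/h\le2/\lambda$. ∎

Combining Theorems 2, 5 and 6 gives the following guarantee.

**Corollary 1 (Optimal Correlated Noise from Stateless Aggregation).** *Let $2\alpha+\beta<1$ and $\mu>0$. There is a number*
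$$n_0=O\big(\eta^{-4}\lambda^{-2}\log^3T\,\log(T/(\eta\delta))\big)$$
*such that, for $n\ge n_0$, at most $n_0$ clients per cohort are asked to stay for the next round and the following hold.*

- *The scheme $\delta$-emulates an optimal centralized mechanism of level $\mu$.*
- *Conditioned on an event of probability at least $1-\delta$, every prefix sum has per-coordinate mean squared error at most*
$$(1+6\eta)\frac{\gamma_T^2}{(1-\beta)\mu^2}.$$

**Remark 1.** Theorems 5 and 6 control the entire covariance. The same relative guarantee therefore holds for every linear function of the outputs, including the iterates of gradient descent with momentum or a learning-rate schedule. By Proposition 3, the optimal multi-epoch rate $\sqrt k\log T+k$ is also attained for fixed $\beta$, with $n_0$ of the same order.

## VII. Conclusion

Stateless secure aggregation supports optimal correlated noise once clients may attend two rounds. Without collusion, one return per round is the threshold. With polylogarithmically many returns per round, consecutive visits suffice, even under dropouts and a colluding majority. We have not optimized the required cohort size, and its constants are large. Reducing it, and handling adaptive or active corruptions, remain open.

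## Appendix

### A. Proof of Proposition 3

The $\phi_j$ are nonnegative and nonincreasing, since $f_{j-1}-f_j=f_{j-1}/(2j)$. Their sum is at most one. For $u=s+k$ with $k\ge1$,
$$(\mathbf M\mathbf M^\top)_{su}=-\phi_k+\sum_{j=1}^{s-1}\phi_j\phi_{j+k}\le0 .$$
The vector $\mathbf a=\mathbf M^\top\mathbf 1$ has entries $a_j=f_{\min\{T-j,p-1\}}$, which are positive and nondecreasing in $j$. Hence $(\mathbf M\mathbf a)_j\ge a_j(1-\sum_k\phi_k)\ge0$. This shows that $\mathbf M\mathbf M^\top$ is Laplacian.

The entries of $\mathbf M^{-1}$ are the coefficients of $1/(1-\sum_j\phi_jx^j)$. They are nonnegative and nondecreasing in $p$, and they equal $f_j$ when there is no truncation. Using $f_j^2\le1/(2j+1)$, we obtain
$$\operatorname{sens}(\mathbf M\mathbf M^\top)\le\sum_{j<T}f_j^2\le1+\ln T .$$

Let $\mathbf 1_{\le t}$ and $\mathbf 1_{>t}$ be the indicator vectors of $[t]$ and its complement. The weight open at $t$ is $-\langle\mathbf M^\top\mathbf 1_{\le t},\mathbf M^\top\mathbf 1_{>t}\rangle$. The first vector vanishes in coordinates $j>t$ and equals $f_{\min\{t-j,p-1\}}$ for $j\le t$. For $j\le t$, the second vector vanishes if $t-j\ge p-1$, and has absolute value at most $f_{t-j}$ otherwise. So the open weight is also at most $\sum_{j<T}f_j^2$. ∎

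### B. Proof of Lemma 1

For each pair $s<u$, take $\lfloor w_{su}/\omega\rfloor$ copies of the link. Independently add one more copy with probability equal to the fractional part of $w_{su}/\omega$. Then $\mathbb E\Sigma'=\Sigma$.

By (1), the random summands of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ have norm at most $4\omega\operatorname{sens}(\Sigma)=\eta^2/(3\ln(8T))$. By Proposition 1, each of the two spectral inequalities fails with probability at most $1/8$.

The number of links open at $t$ is a sum of independent $\{0,1\}$ variables. Its mean is at most $\operatorname{cut}(\Sigma)/\omega\le B/2$. By the scalar Chernoff bound, it exceeds $B$ with probability at most $e^{-B/6}\le1/(8T)$. All requirements therefore hold together with probability at least $5/8$. ∎

### C. Proof of Theorem 3

Select $(1-\beta)n$ honest clients in every cohort. For a selected client $i$ that returns, let $s(i)$ and $u(i)$ be its two rounds, and put
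$$\mathbf S=\operatorname{diag}(w_1,\dots,w_T)+\sum_i\frac{w^+_{s(i)}}{(1-\beta)n}\,\mathbf b_{s(i)u(i)}\mathbf b_{s(i)u(i)}^\top .$$
Given all return rounds, the honest noise is Gaussian with covariance $\Sigma_{\mathcal H}\succeq\mathbf S/(1-\eta)$.

We have $\mathbb E\mathbf S=\Sigma$ and $w_s^+\le\operatorname{cut}(\Sigma)$. By (1), the random summands of $\Sigma^{-1/2}\mathbf S\Sigma^{-1/2}$ have norm at most $4L/((1-\beta)n)$. Proposition 1 then shows that $\Sigma_{\mathcal H}\succeq\Sigma$ with probability at least $1-\delta$.

The simulator draws all return rounds and the colluders' coins in advance. If $\Sigma_{\mathcal H}\succeq\Sigma$, it also draws independent Gaussian noise with covariance $\Sigma_{\mathcal H}-\Sigma$. To each output of $\mathcal M_\Sigma$, it adds this noise and the colluders' inputs. On this event, the simulated view has exactly the real distribution, for every adaptive choice of gradients. ∎

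### D. Proof of Theorem 5

The simulator draws the grouping itself. We condition on a good grouping, at a cost of $\delta/3$ in total variation.

*Removing the pads.* Each group has at least $m-z-a=a+h$ members who neither collude nor drop out. Their seeds enter $(\mathbf c_{\ell,t},\mathbf p_{\ell,t})$ through a Vandermonde matrix with $a+h$ rows. Since $q>m$, the evaluation points are distinct and this matrix has full row rank. Hence $(\mathbf c_{\ell,t},\mathbf p_{\ell,t})$ is uniform given the seeds of the colluders and dropouts, independently for each group.

Let $\mathcal W$ consist of those seeds, all $\mathbf c_{\ell,t}$ and all $\mathbf v_{\ell,t}$. It follows that $\mathcal W$ is uniform and independent of all Gaussians and dithers, so the simulator can draw it in advance. By (2), (3) and the definition of the check sums, every sum revealed up to round $t$ is a function of $\mathcal W$ and $\mathbf y_1,\dots,\mathbf y_t$. It remains to simulate the $\mathbf y_t$.

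*Removing the quantization.* The simulator draws the colluders' noise. Subtracting their contributions from (4) leaves
$$\mathbf x_t^{\mathcal H}+\widehat{\mathbf N}_t+\mathbf O_t .$$
Here $\mathbf x_t^{\mathcal H}$, $\widehat{\mathbf N}_t$ and $\mathbf O_t$ collect the honest gradients, quantized Gaussians and dithers. Let $\mathbf N^{\mathcal H}$ be the same combination as $\widehat{\mathbf N}$, formed from the Gaussians before quantization. Every cohort has at least $(1-\beta)n$ honest clients and every group at least $m-z$. The covariance of $\mathbf N^{\mathcal H}$ therefore satisfies
$$\Sigma_{\mathcal H}\succeq\Sigma'/(1-\eta)\succeq\Sigma .$$

The simulator adds independent Gaussian noise with covariance $\Sigma_{\mathcal H}-\Sigma$ to the outputs of $\mathcal M_\Sigma$. It rounds down to the grid and adds dithers. Since $\mathbf x_t^{\mathcal H}$ lies on the grid, the result is distributed as $\mathbf x_t^{\mathcal H}+\lfloor\mathbf N_t^{\mathcal H}\rfloor_\Delta+\mathbf O_t$.

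There are at most $2Tnd$ Gaussian coordinates. The probability that any is clipped is at most $4Tnd\,e^{-\kappa^2/2}=\delta/3$. If none is clipped, each entry of $\widehat{\mathbf N}-\lfloor\mathbf N^{\mathcal H}\rfloor_\Delta$ is at most $3n+1$ grid steps in absolute value.

Each entry of $\mathbf O$ contains an independent variable that is uniform on $2J+1$ consecutive grid points. Such a shift changes its law by at most $(3n+1)/(2J+1)\le2n/J$ in total variation. Summing over the $Td$ entries gives at most $\delta/3$.

The real and simulated noise arrays are thus within distance $2\delta/3$. Both are drawn independently of the data, and the view is the same function of either array. The bound therefore carries over to the views under any adaptive rule. Adding the $\delta/3$ for the grouping completes the proof. ∎
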